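\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Bounds for Common Lyapunov Polynomials\\ of Pyramidal Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From the factors $s^2+\alpha_is+\alpha_i$ with distinct $\alpha_i\ge1$, Dzhafarov, Esen and B\"uy\"ukk\"oro\u{g}lu built a pyramid whose interior consists of Hurwitz polynomials of order $n$. We study how much of this pyramid admits a common Lyapunov function. The whole pyramid is never stable under arbitrary time variation of the coefficients, but it always is after contraction towards the apex with ratio $1/2$. For even $d$, the supremum of the ratios that admit a common Lyapunov polynomial of degree at most $d$ is $(\ln(N+2))^{-2/d}$, up to absolute constant factors. Here $N\le n/2$ is the number of intervals $[2^j,2^{j+1})$ occupied by the $\alpha_i$. For $d=2$ the supremum is asymptotic to $\pi/\ln N$. Consequently, for each fixed ratio in $(0,1/2)$, the degree needed for the worst of these pyramids has exact order $\log\log n$.
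\end{abstract}

\section{Introduction}

Let $n\ge2$. We identify the polynomial
\[
a(s)=a_1+a_2s+\dots+a_ns^{n-1}+s^n
\]
with the vector $a=(a_1,\dots,a_n)^T\in\R^n$, and write $\mathcal H^n$ for the set of those $a$ whose roots all have negative real parts. Put $m=\lfloor n/2\rfloor$, choose distinct numbers $\alpha_1,\dots,\alpha_{n-m}\ge1$, and let
\[
a^0(s)=(s^2+\alpha_1s+\alpha_1)\cdots(s^2+\alpha_ms+\alpha_m),
\]
with the additional factor $s+\alpha_{m+1}$ if $n$ is odd. Replacing the $i$th factor by $s^2+\alpha_i$ gives $a^{2i-1}$, and replacing it by $s^2+\alpha_is$ gives $a^{2i}$. For odd $n$, replacing the linear factor by $s$ gives $a^n$. Dzhafarov, Esen and B\"uy\"ukk\"oro\u{g}lu \cite{DEB} proved that the interior of the pyramid
\[
\cP=\conv\{a^0,a^1,\dots,a^n\}
\]
lies in $\mathcal H^n$. Other stable polytopes and cones are given in \cite{DEB2,NBA}.

This result concerns constant coefficients. If they depend on time $\tau$, we obtain the equation
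\begin{equation}\label{ode}
v^{(n)}+a_n(\tau)v^{(n-1)}+\dots+a_1(\tau)v=0.
\end{equation}
Equivalently $\dot x=A(a(\tau))x$, where $x=(v,\dot v,\dots,v^{(n-1)})^T$ and $A(a)$ is the companion matrix. A polytope is \emph{absolutely stable} if $x$ decays exponentially, uniformly over all measurable functions $a(\tau)$ with values in the polytope. A \emph{common Lyapunov polynomial} is a real polynomial $V$ such that $\nabla V(x)\cdot A(a)x<0$ for all $x\ne0$ and all $a$ in the polytope. Such a polynomial exists, of some degree, exactly when the polytope is absolutely stable \cite{MP,MBC}.

For $0\le t\le1$ and even $d\ge2$ define
\[
\cP_t=a^0+t(\cP-a^0),
\]
\[
\rho_d=\sup\{t:\ \cP_t\text{ has a common Lyapunov polynomial of degree}\le d\}.
\]
Call the intervals $[2^j,2^{j+1})$ \emph{octaves}. Let $N$ be the number of octaves that contain one of $\alpha_1,\dots,\alpha_m$, and put $\Lambda=\ln(N+2)$. Thus $1\le N\le m$, and $N=m$ when $\alpha_i=2^i$.

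Our purpose is to find how far the stability of $\cP$ can be strengthened in this direction. The following statements hold for all the pyramids above.
\begin{itemize}
\item[-] $\cP_{1/2}$ is absolutely stable, and $\cP_t$ is not for some $t<1$ (Theorem \ref{t1}).
\item[-] $c\Lambda^{-2/d}\le\rho_d\le C\Lambda^{-2/d}$, where $c,C>0$ do not depend on $n$, $d$ or the $\alpha_i$ (Theorems \ref{t2} and \ref{t3}).
\item[-] For fixed $0<t<1/2$, the least degree of a common Lyapunov polynomial of $\cP_t$ has exact order $\ln\ln N$ as $N\to\infty$ (Corollary \ref{cor}).
\item[-] $\rho_2\ln N\to\pi$ as $N\to\infty$ (Theorem \ref{t4}).
\end{itemize}
The upper bounds on $\rho_d$ do not assume that $V$ is homogeneous, convex or a sum of squares. We do not claim that the ratio $1/2$ or the constants $c,C$ are optimal.

Quadratic Lyapunov functions are known to be insufficient for switched linear systems \cite{DM}, and no bound on the degree is possible even in the plane \cite{MBC}; see also \cite{AJ,MCS}. The examples of \cite{MBC,MCS} approach marginal stability, and their compactness arguments give no rate. Here a pyramid $\cP_t$ with $t<1/2$ can be enlarged by the fixed factor $1/(2t)$ and remain absolutely stable. The degree is forced to grow by the number of time scales. In discrete time, forms of degree $d$ estimate the joint spectral radius of $r$ matrices within a factor $r^{1/d}$ \cite{PJ}. The analogous estimate for our pyramids is $\rho_d\ge\frac12n^{-1/d}$ (see Section \ref{s3}), which only gives degree $O(\log n)$. We know of no earlier bounds on $\rho_d$ for these pyramids.

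The proofs borrow dissipation inequalities \cite{W}, the dyadic argument of Rademacher and Menshov, and the classical example $\log(1-\zeta)$ of an unbounded analytic function with bounded imaginary part \cite{Z}. Lemma \ref{l3} is a polynomial counterpart of the pathwise maximal inequalities of \cite{ABPST}. The constant $\pi$ is the one known from triangular truncation \cite{M}.

\section{Absolutely stable polytopes in $\mathcal H^n$}

Write $A=A(a^0)$ and $b=(0,\dots,0,1)^T$, and consider the system $\dot x=Ax+bu$. Its transfer vector is
\[
T(s)=(sI-A)^{-1}b=(1,s,\dots,s^{n-1})^T/a^0(s).
\]
A real linear functional $\ell(x)$ will be called an \emph{output}. It has the transfer function $G(s)=\ell(T(s))$ and the impulse response $g(\tau)=\ell(e^{A\tau}b)$. We put $\|G\|_1=\int_0^\infty|g|$; this norm is submultiplicative. Every real strictly proper $G$ whose denominator divides $a^0$ belongs to exactly one output. Set
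\[
Z_\alpha=\frac{\alpha s}{s^2+\alpha s+\alpha},\qquad
Y_\alpha=\frac{\alpha}{s^2+\alpha s+\alpha},\qquad
W_\alpha=\frac{\alpha}{s+\alpha}.
\]
Let $\ell_k$ be the output with transfer function $1-a^k/a^0$. This function is $Z_{\alpha_i}$ for $k=2i-1$ and $Y_{\alpha_i}$ for $k=2i$, where $i\le m$. It is $W_{\alpha_{m+1}}$ for odd $k=n$. Equation (\ref{ode}) with coefficients in $\cP_t$ becomes
\begin{equation}\label{fb}
\dot x=Ax+bu,\qquad u\in t\conv\{0,\ell_1(x),\dots,\ell_n(x)\}.
\end{equation}
In particular $|u|\le tf(x)$, where
\[
f(x)=\max_k|\ell_k(x)|.
\]

\begin{lemma}\label{l1}
For $\alpha,\beta\ge1$ we have $\|Y_\alpha\|_1<2$ and $\|Z_\alpha\|_1<2$. Both $\|Y_\alpha-Y_\beta\|_1$ and $\|Z_\alpha-Z_\beta\|_1$ are at most $10|\alpha-\beta|$.
\end{lemma}

\begin{proof}
Let $g$ be the impulse response of $Y_\alpha$. Then $g'$ is that of $Z_\alpha$, and
\[
g(0)=0,\qquad \int_0^\infty g=1,\qquad g'(\tau)+\alpha g(\tau)+\alpha\int_0^\tau g=\alpha .
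\]
If $\alpha\ge4$, then $g$ is positive on $(0,\infty)$ and has a single critical point. The last identity gives $g<1$ there. Hence $\|Y_\alpha\|_1=1$ and $\|Z_\alpha\|_1=2\max g<2$.

If $1\le\alpha<4$, write $\sqrt\alpha=2\cos\phi$ with $0<\phi\le\pi/3$. Then
\[
g(\tau)=\frac{\sqrt\alpha}{\sin\phi}\,e^{-\tau\sqrt\alpha\cos\phi}\sin(\tau\sqrt\alpha\sin\phi).
\]
Each half-wave is the preceding one multiplied by $-q$, where $q=e^{-\pi\cot\phi}<1/6$. Since $\phi\cot\phi\ge\cos\phi$, we have $\max g=2\cos\phi\,e^{-\phi\cot\phi}\le2/e$. Therefore
\[
\|Y_\alpha\|_1=\frac{1+q}{1-q}<2,\qquad \|Z_\alpha\|_1=\frac{2\max g}{1-q}<\frac{24}{5e}<2 .
\]
The last assertion follows from the identities
\[
Y_\alpha-Y_\beta=\frac{\alpha-\beta}{\alpha\beta}Z_\alpha Z_\beta,\qquad
Z_\alpha-Z_\beta=\frac{\alpha-\beta}{\alpha}Z_\alpha(1-Y_\beta-Z_\beta).\qedhere
\]
\end{proof}

\begin{theorem}\label{t1}
The pyramid $\cP_{1/2}$ is absolutely stable. On the other hand, there are $t<1$ and a periodic function $a(\tau)\in\cP_t$ for which (\ref{ode}) has an exponentially growing solution.
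\end{theorem}

\begin{proof}
Let $g_k$ be the impulse response of $\ell_k$. By Lemma \ref{l1} and $\|W_\alpha\|_1=1$, there are $\delta>0$ and $q<1$ such that $A+\delta I$ is Hurwitz and $\int_0^\infty|g_k(\tau)|e^{\delta\tau}d\tau\le2q$ for all $k$. Take a solution of (\ref{fb}) with $t=1/2$, and let $U$ be the supremum of $e^{\delta\tau}|u(\tau)|$ on an interval $[0,\tau_0]$. Variation of constants gives $U\le C_0|x(0)|+qU$, where $C_0$ depends only on the pyramid. So $u$, and then $x$, decays exponentially with uniform constants.

For the second assertion put $z=\ell_1(x)$ and $y=\ell_2(x)$. These independent outputs satisfy
\[
\dot y=z,\qquad \dot z=\alpha_1(u-y-z).
\]
The vertex $a^1$ gives $u=z$, and the vertex $a^2$ gives $u=y$. Start from $(y,z)=(2,1)$ and use $a^2$ for one unit of time. Then $0<z<y$, so $\alpha_1y^2+z^2$ has the positive derivative $2\alpha_1z(y-z)$. Next use $a^1$, which moves $(y,z)$ around a level ellipse of $\alpha_1y^2+z^2$, until the initial ray is reached. The transition matrix of $(y,z)$ over this cycle has an eigenvalue greater than $1$, and hence so has that of $x$. By continuity its spectral radius still exceeds $1$ when $a^1,a^2$ are replaced by the corresponding vertices of $\cP_t$, with $t<1$ close to $1$. It remains to repeat the cycle.
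\end{proof}

\section{Polytopes with a common Lyapunov polynomial}\label{s3}

Fix an even $d\ge2$ and write $\dot V=\nabla V(x)\cdot(Ax+bu)$. For a function $F\ge0$ on $\R^n$, define its \emph{gain} $\Gamma_d(F)$ as the infimum of those $K>0$ for which some form $V$ of degree $d$, possibly zero, satisfies
\begin{equation}\label{diss}
F(x)^d+\dot V\le K^du^d\qquad\text{for all }x\in\R^n,\ u\in\R .
\end{equation}
The gain is monotone and positively homogeneous in $F$. Moreover,
\begin{equation}\label{rules}
\Gamma_d\Big(\big(\textstyle\sum_jF_j^d\big)^{1/d}\Big)^d\le\sum_j\Gamma_d(F_j)^d,\qquad
\Gamma_d(F_1+F_2)\le\Gamma_d(F_1)+\Gamma_d(F_2).
\end{equation}
The first rule comes from adding inequalities (\ref{diss}), and it also bounds the gain of $\max_jF_j$. The second follows in the same way from
\[
(F_1+F_2)^d\le(K_1+K_2)^{d-1}\big(K_1^{1-d}F_1^d+K_2^{1-d}F_2^d\big).
\]

\begin{lemma}\label{l2}
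If the output $\ell$ has transfer function $G$, then $\Gamma_d(|\ell|)\le\|G\|_1$. Furthermore, $\rho_d\ge\min\{1,1/\Gamma_d(f)\}$.
\end{lemma}

\begin{proof}
Let $g$ be the impulse response of $\ell$. Take $\varepsilon,\delta>0$ with $A+\delta I$ Hurwitz, and put
\[
r(\sigma)=\varepsilon e^{-\delta\sigma}+\int_\sigma^\infty|g|,\qquad
\psi(\sigma)=\frac{\ell(e^{A\sigma}x)}{r(\sigma)},\qquad
V(x)=\int_0^\infty r\psi^d .
\]
The function $\psi$ is bounded in $\sigma$ and linear in $x$, so $V$ is a form of degree $d$. We have
\[
\dot V=\int_0^\infty d\,\psi^{d-1}\big((r\psi)'+gu\big)
=\int_0^\infty\Big[(r\psi^d)'+(d-1)r'\psi^d+d\,\psi^{d-1}gu\Big].
\]
Since $|g|\le-r'$ and $d|\psi|^{d-1}|u|\le(d-1)\psi^d+u^d$, this gives
\[
\dot V\le-r(0)^{1-d}\ell(x)^d+r(0)u^d .
\]
Thus $\Gamma_d(|\ell|)\le r(0)=\|G\|_1+\varepsilon$, and we let $\varepsilon\to0$.

Now suppose that $t\le1$ and $t\Gamma_d(f)<1$. By the first part and (\ref{rules}), for small $\varepsilon>0$ the function $F=f+\varepsilon\sum_j|x_j|$ satisfies (\ref{diss}) with $tK<1$. Under (\ref{fb}) we get $\dot V\le((tK)^d-1)F^d<0$ for $x\ne0$.
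\end{proof}

Lemmas \ref{l1} and \ref{l2} already give $\Gamma_d(f)\le2n^{1/d}$. The next lemma reduces the number of outputs in this bound to the square of a logarithm.

\begin{lemma}\label{l3}
Let $0<\gamma_1<\dots<\gamma_r$, where each $-\gamma_i$ is a root of $a^0$, and let $w_i$ be the output with transfer function $W_{\gamma_i}$. Let $0<\varepsilon\le1/2$. Suppose that $\{1,\dots,r\}$ is split into $M$ blocks of consecutive indices, on each of which $\ln\gamma_i$ varies by at most $\varepsilon$. If $j_1<\dots<j_M$ are the first indices of the blocks, then
\[
\Gamma_d\big(\max_i|w_i|\big)\le\Gamma_d\big(\max_k|w_{j_k}|\big)+4\sqrt\varepsilon
\le(1+\log_2M)^{2/d}+4\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
We have $\dot w_i=\gamma_i(u-w_i)$. For $1\le i<j\le r$ put
\[
\theta=\frac{\gamma_i}{\gamma_j},\qquad y=\frac{w_i-\theta w_j}{1-\theta},\qquad D_{ij}=w_j-y,
\]
\[
R_{ij}=w_j^d-w_i^d-d\,y^{d-1}(w_j-w_i).
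\]
Then $w_j-w_i=(1-\theta)D_{ij}$ and $w_i-y=\theta D_{ij}$. We claim that
\begin{equation}\label{R}
R_{ij}\ge\big(|w_j|^{d/2}-|w_i|^{d/2}\big)^2+(1-\theta)(\theta D_{ij}/2)^d .
\end{equation}
Indeed, the convexity of $|w|^{d/2}$ gives
\begin{align*}
w_j^d-w_i^d-\big(|w_j|^{d/2}-|w_i|^{d/2}\big)^2
&=2|w_i|^{d/2}\big(|w_j|^{d/2}-|w_i|^{d/2}\big)\\
&\ge d\,w_i^{d-1}(w_j-w_i).
\end{align*}
Since $d-1$ is odd, $w_i^{d-1}-y^{d-1}$ has the sign of $D_{ij}$ and modulus at least $2|\theta D_{ij}/2|^{d-1}$. Hence
\[
d\,(w_i^{d-1}-y^{d-1})(w_j-w_i)\ge(1-\theta)(\theta D_{ij}/2)^d .
\]
Adding the two inequalities proves (\ref{R}).

Put also $w_0=0$ and $R_{0j}=w_j^d$. For a chain $0=i_0<i_1<\dots<i_k$, let $\Sigma=R_{i_0i_1}+\dots+R_{i_{k-1}i_k}\ge0$. We show that
\begin{equation}\label{chain}
\Gamma_d(\Sigma^{1/d})\le1 .
\end{equation}
The input $u$ cancels from $\dot y=\gamma_i(w_j-w_i)/(1-\theta)$. So $d\,y^{d-1}(w_j-w_i)$ is the derivative of the form $(1-\theta)y^d/\gamma_i$. By telescoping, $\Sigma+\dot V=w^d$ for some form $V$ of degree $d$, where $w=w_{i_k}$. Adding the derivative of $w^d/\gamma_{i_k}$ turns the right side into $w^d+d\,w^{d-1}(u-w)\le u^d$. This proves (\ref{chain}).

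\emph{First inequality.} Let $\Sigma$ belong to the chain $0,1,\dots,r$. Within a block, the ratios $\theta_i=\gamma_i/\gamma_{i+1}$ exceed $1/2$ and satisfy $\sum(1-\theta_i)\le\varepsilon$. By H\"older's inequality and (\ref{R}), the oscillation of $w_i$ over the block is at most
\[
\sum(1-\theta_i)|D_{i,i+1}|\le\varepsilon^{1-1/d}\Big(\sum(1-\theta_i)D_{i,i+1}^d\Big)^{1/d}\le4\sqrt\varepsilon\,\Sigma^{1/d}.
\]
The right side is the same for all blocks, so (\ref{rules}) and (\ref{chain}) give the first inequality.

\emph{Second inequality.} Put $j_0=0$ and $J=1+\lfloor\log_2M\rfloor$. For $0\le l<J$, let $\Sigma_l$ belong to the chain of all $j_k$ with $k$ divisible by $2^l$. The binary expansion of $k$ gives a path from $0$ to $j_k$ that uses at most one link of each of these chains. By (\ref{R}), $|w_{j_k}|^{d/2}\le\sum_l\Sigma_l^{1/2}$. Hence $\max_kw_{j_k}^d\le J\sum_l\Sigma_l$, and (\ref{rules}) and (\ref{chain}) give $\Gamma_d(\max_k|w_{j_k}|)^d\le J^2$.
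\end{proof}

\begin{theorem}\label{t2}
For each $0<\lambda<1/2$ there is a constant $C_\lambda\ge1$, depending only on $\lambda$, such that for every pyramid $\cP$ and every even $d\ge2$,
\[
\rho_d\ge\lambda\,(C_\lambda\Lambda)^{-2/d}.
\]
\end{theorem}

\begin{proof}
Let $0<\varepsilon\le1/8$. Write $f=\max(f_1,f_2)$, where $f_1$ collects the outputs of the quadratic factors with $\alpha_i\le1/\varepsilon$ and $f_2$ collects the others. An empty maximum is zero.

\emph{Gain of $f_1$.} Split $[1,1/\varepsilon]$ into at most $\varepsilon^{-2}$ intervals of length at most $\varepsilon$, and order the $\alpha_i$ in one such interval increasingly. The maximum of the corresponding $|\ell_{2i}|$ is at most the first of them plus the sum of the moduli of the consecutive differences of these outputs. By Lemmas \ref{l1} and \ref{l2} and (\ref{rules}), its gain is at most $2+10\varepsilon$. The same holds for the $|\ell_{2i-1}|$. Therefore
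\begin{equation}\label{f1}
\Gamma_d(f_1)^d\le2\varepsilon^{-2}(2+10\varepsilon)^d .
\end{equation}

\emph{Gain of $f_2$.} For $\alpha>1/\varepsilon$ we have $s^2+\alpha s+\alpha=(s+\beta)(s+\gamma)$, where $1<\beta<2$, $\alpha/2<\gamma<\alpha$ and $\gamma-\beta\ge\alpha\sqrt{1-4\varepsilon}$. Also
\[
Z_\alpha=\frac{\alpha(W_\gamma-W_\beta)}{\gamma-\beta},\qquad
Y_\alpha=\frac{\gamma W_\beta-\beta W_\gamma}{\gamma-\beta}.
\]
Denote by $w_\beta,w_\gamma$ the outputs of $W_\beta,W_\gamma$. Both outputs $\ell_k$ of this factor satisfy
\begin{equation}\label{split}
|\ell_k|\le(1-4\varepsilon)^{-1/2}\big(|w_\beta|+|w_\gamma|\big).
\end{equation}
All the numbers $\beta$ and $\gamma$, together with $\alpha_{m+1}$ if $n$ is odd, lie in at most $2N+2$ octaves. So Lemma \ref{l3} applies to their set with at most $M=(2N+2)/\varepsilon$ blocks, and
\[
\Gamma_d(f_2)\le\frac{2(1+4\sqrt\varepsilon)}{\sqrt{1-4\varepsilon}}\,(1+\log_2M)^{2/d}.
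\]
Choose $\varepsilon=\varepsilon(\lambda)$ so that this fraction and $2+10\varepsilon$ are both at most $1/\lambda$. Then
\[
\Gamma_d(f)^d\le\lambda^{-d}\big(2\varepsilon^{-2}+(1+\log_2M)^2\big)\le\lambda^{-d}(C_\lambda\Lambda)^2,
\]
and Lemma \ref{l2} completes the proof.
\end{proof}

\section{Polytopes without a common Lyapunov polynomial of given degree}

We now show that the exponent $2/d$ cannot be improved. In this section and the next, $M=\lfloor N/7\rfloor$. Choose a parameter from the 7th, the 14th, \dots\ occupied octave. This gives $\hat\alpha_1<\dots<\hat\alpha_M$ with $\hat\alpha_1\ge64$ and $\hat\alpha_{j+1}\ge64\hat\alpha_j$. Let $z_k$ be the output with transfer function $Z_{\hat\alpha_k}$; it is one of $\ell_1,\dots,\ell_n$. Put
\[
\omega_j=\hat\alpha_j/8,\qquad p_j=\re T(\ii\omega_j).
\]
For real $\omega\ne0$ we have $1/Z_\alpha(\ii\omega)=1+\ii(\omega/\alpha-1/\omega)$. Hence $|Z_\alpha|\le1$ on the imaginary axis, and
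\[
z_k(p_j)=\frac1{1+(\omega_j/\hat\alpha_k-1/\omega_j)^2}.
\]
If $j\le k$, this differs from $1$ by at most
\[
(\omega_j/\hat\alpha_k)^2+\omega_j^{-2}\le64^{-1-2(k-j)}+64^{1-2j}.
\]
If $j>k$, it is at most $(\hat\alpha_k/\omega_j)^2\le64^{1-2(j-k)}$. Summing three geometric series gives
\begin{equation}\label{tri}
\sum_{j=1}^M\big|z_k(p_j)-\mathbf 1_{\{j\le k\}}\big|\le\frac1{16}\qquad(1\le k\le M).
\end{equation}

\begin{theorem}\label{t3}
For every pyramid $\cP$ and every even $d\ge2$,
\[
\rho_d\le3000\,\Lambda^{-2/d}.
\]
\end{theorem}

\begin{proof}
If $M<64$, then $\Lambda<7$ and the bound is trivial. Assume that $M\ge64$, that $0<t\le1$, and that $\cP_t$ has a common Lyapunov polynomial of degree at most $d$. Let $V$ be its homogeneous part of highest degree, and write
\[
\dot V=h(x)u-Q(x),\qquad h=\nabla V\cdot b,\quad Q=-\nabla V\cdot Ax .
\]
By scaling, $\dot V\le0$ under (\ref{fb}). Thus $Q\ge0$, and
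\begin{equation}\label{key}
tKh(x)\le Q(x)\qquad\text{whenever }0\le K\le z_k(x)\text{ for some }k .
\end{equation}
Since $V(x)=\int_0^\infty Q(e^{A\tau}x)\,d\tau$, the nonnegative form $Q$ is not zero, so its degree is even. As $\Lambda>1$, we may assume that this degree is $d$.

We shall find a point at which $\Psi=2h-Q$ is positive. For large $t$, this will contradict the mean value property on a suitable analytic disc.

\emph{Step 1: bounds for $h$ and $Q$.} The set
\[
S=\{\re(cT(\ii\omega)):\ c\in\mathbb C,\ |c|\le1,\ \omega\in\R\}
\]
is compact and symmetric. It spans $\R^n$, because an output vanishing on $S$ has zero transfer function. So $\conv S$ is the unit ball of a norm $\|\cdot\|$, and
\[
\|p_j\|\le1,\qquad |z_k(x)|\le\|x\|.
\]
For a form $F$ of degree $\nu$ with $1\le\nu\le d$, let $\hat F$ be its symmetric multilinear form, and let $[F]$ be the maximum of $|\hat F|$ on $S^\nu$. Then
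\[
|\hat F(x^1,\dots,x^\nu)|\le[F]\,\|x^1\|\cdots\|x^\nu\|.
\]

Take complex $c_1,\dots,c_d$ of modulus at most $1$ and real $\Omega_1,\dots,\Omega_d$. With independent uniformly distributed angles $\theta_j$, form
\[
X=\frac1d\sum_{j=1}^d\re\big(e^{\ii\theta_j}c_jT(\ii\Omega_j)\big),\qquad
U=\frac1d\sum_{j=1}^d\re\big(e^{\ii\theta_j}c_j\big).
\]
Then $|U|\le1$, $\|X\|\le1$ and $AX+bU=\sum_j\Omega_j\,\partial X/\partial\theta_j$. So $\dot V$ at $(X,U)$ equals $\sum_j\Omega_j\,\partial V(X)/\partial\theta_j$, which has mean zero. Consequently
\begin{equation}\label{mean}
\E Q(X)=\E[h(X)U]\le\E|h(X)| .
\end{equation}
Put $x^j=\re(c_jT(\ii\Omega_j))$. Multilinear expansion gives
\[
\E\Big[F(X)\prod_{j=1}^\nu2\cos\theta_j\Big]=\frac{\nu!}{d^\nu}\hat F(x^1,\dots,x^\nu),
\]
because every term that omits one of the indices $1,\dots,\nu$ has mean zero. Since $(2d)^\nu/\nu!\le e^{2d}\le8^d$, we obtain
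\[
[F]\le8^d\sup\E|F(X)|,
\]
where the supremum is over all choices of $c_j$ and $\Omega_j$. Let $H=\sup\E|h(X)|$. By (\ref{mean}) and $Q\ge0$, both $[h]$ and $[Q]$ are at most $8^dH$. In particular $H>0$. We scale $V$ so that $H=1$, and then
\begin{equation}\label{coef}
[h]\le8^d,\qquad[Q]\le8^d .
\end{equation}
For some choice of $X$ we have $\E[2|h(X)|-Q(X)]\ge\E|h(X)|\ge1/2$. As $h$ is odd and $Q$ is even, there is a point $x^*$ with
\[
\|x^*\|\le1,\qquad\Psi(x^*)\ge1/2 .
\]

\emph{Step 2: an analytic disc.} Put $L=\ln M$, $\varphi_0=0$ and
\[
\varphi_k(\zeta)=-\log\big(1-(1-1/M)\,\zeta e^{-2\pi\ii k/M}\big)\qquad(1\le k\le M),
\]
with the principal logarithm. The map
\[
\Phi(\zeta)=\sum_{j=1}^M\big(\varphi_j(\zeta)-\varphi_{j-1}(\zeta)\big)p_j
\]
is analytic near the closed unit disc, and $\Phi(0)=0$. For $|\zeta|=1$ write $\Phi=\xi+\ii\eta$ with real vectors $\xi,\eta$.

On the unit circle, the real part of $-\log(1-(1-1/M)\zeta)$ lies in $[-\ln2,\ln M]$ and its imaginary part lies in $[-\pi/2,\pi/2]$. Each part has two arcs of monotonicity. Adding the first term of $\Phi$ to the total variation, we get
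\[
\|\xi\|\le3\ln(2M)\le4L,\qquad\|\eta\|\le\pi/2+2\pi<8 .
\]
For each $\zeta$ on the circle there is a $k$ with $|\arg(\zeta e^{-2\pi\ii k/M})|\le\pi/M$, and then $\re\varphi_k\ge\ln(M/5)$. Since $|\re(\varphi_j-\varphi_{j-1})|\le\ln(2M)$ for all $j$, estimate (\ref{tri}) and $M\ge64$ give
\[
z_k(\xi)\ge\ln(M/5)-\tfrac1{16}\ln(2M)\ge L/2 .
\]

\emph{Step 3: averaging.} Put $\sigma=6/(tL)$ and $y=x^*+\sigma\xi$. For the index $k$ just found, $z_k(y)\ge3/t-1\ge2/t$. By (\ref{key}) with $K=2/t$, we have $\Psi(y)\le0$ on the whole circle. Moreover,
\[
\|y\|\le25/t,\qquad\|\sigma\eta\|\le48/(tL).
\]
For a real form $F$ of degree $\nu\le d$, the term of $F(y+\ii\sigma\eta)$ that is linear in $\eta$ is purely imaginary. Hence
\[
|\re F(y+\ii\sigma\eta)-F(y)|\le[F]\sum_{j=2}^\nu\binom\nu j\Big(\frac{25}t\Big)^{\nu-j}\Big(\frac{48}{tL}\Big)^j\le\frac{[F]}{L^2}\Big(\frac{73}t\Big)^d .
\]
Apply this to $2h$ and $Q$. The mean value property of $\Psi(x^*+\sigma\Phi(\zeta))$ and (\ref{coef}) yield
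\[
\frac12\le\Psi(x^*)=\frac1{2\pi}\int_{|\zeta|=1}\re\Psi(y+\ii\sigma\eta)\,|d\zeta|\le\frac3{L^2}\Big(\frac{584}t\Big)^d .
\]
So $t\le584\sqrt6\,L^{-2/d}$. Finally $N+2\le7M+8\le M^2$, so $L\ge\Lambda/2$, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor}
Fix $0<t<1/2$. For $N\to\infty$, the least degree of a common Lyapunov polynomial of $\cP_t$ is $\Theta(\ln\ln N)$, with constants depending only on $t$. Its maximum over the pyramids of order $n$ is $\Theta(\ln\ln n)$, and $\alpha_i=2^i$ attains this order.
\end{corollary}

\begin{proof}
The degree $d$ of a common Lyapunov polynomial is even, as shown above, and Theorem \ref{t3} gives $d\ge2\ln\Lambda/\ln(3000/t)$. Conversely, fix $\lambda\in(t,1/2)$. By Theorem \ref{t2}, every even $d>2\ln(C_\lambda\Lambda)/\ln(\lambda/t)$ is sufficient.
\end{proof}

\section{Quadratically stable polytopes}

For $d=2$ the asymptotic constant can be found. We use two classical facts.
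\begin{itemize}
\item[-] \emph{Hilbert's inequality} \cite{HLP}: a finite matrix with entries $1/(l-j)$ for $l\ne j$ and zero diagonal has Euclidean operator norm at most $\pi$.
\item[-] \emph{The bounded real lemma}, a case of the Kalman--Yakubovich--Popov lemma \cite{R}: if $A$ is Hurwitz, $E$ is a real matrix and $\sup_\omega|ET(\ii\omega)|<K$, then $|Ex|^2+\dot V\le K^2u^2$ for some quadratic form $V$. Here $|\cdot|$ is the Euclidean norm.
\end{itemize}

\begin{theorem}\label{t4}
As $N\to\infty$, uniformly in $n$ and the parameters $\alpha_i$,
\[
\rho_2=\frac{\pi+o(1)}{\ln N}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $V$ be a common Lyapunov polynomial of degree $2$ for $\cP_t$. Letting $x\to0$ along rays gives $\nabla V(0)\cdot Ax\le0$ for all $x$, so $\nabla V(0)=0$. We may therefore assume that $V$ is a quadratic form. Then $h$ is linear, $Q$ is positive definite, and (\ref{key}) holds. The equality in (\ref{mean}) also holds for $X=\re(e^{\ii\theta}T(\ii\omega_j))$ and $U=\cos\theta$, with the same proof. It gives
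\[
h(p_j)=Q(p_j)+Q(\im T(\ii\omega_j))\ge Q(p_j)>0 .
\]
Let $\bar p$ be the average of $p_1,\dots,p_M$, and scale $V$ so that $h(\bar p)=1$. Then
\begin{equation}\label{var}
Q(\bar p)+\frac1M\sum_jQ(p_j-\bar p)=\frac1M\sum_jQ(p_j)\le1 .
\end{equation}
Fix $0<\delta<1/4$, and let $\mathcal I$ be the set of integers in $[\delta M,(1-\delta)M]$. For $l\in\mathcal I$ put
\[
v_l=\frac1\pi\sum_{j\ne l}\frac{p_j-\bar p}{l-j},\qquad y_l=\bar p+v_l-\bar v,
\]
where $\bar v$ is the average of the $v_l$ over $\mathcal I$. The average of $h(y_l)$ is $1$. Hilbert's inequality, applied in coordinates orthonormal for $Q$, and (\ref{var}) give
\[
\frac1{|\mathcal I|}\sum_{l\in\mathcal I}Q(y_l)\le Q(\bar p)+\frac1{|\mathcal I|}\sum_{l\in\mathcal I}Q(v_l)\le\frac M{|\mathcal I|}.
\]
For $k,l\in\mathcal I$ we have $0\le z_k(\bar p)\le1$ and $\sum_{j\ne l}1/(l-j)=O_\delta(1)$. So (\ref{tri}) gives
\[
\pi z_k(v_l)=\sum_{j\le k,\ j\ne l}\frac1{l-j}+O_\delta(1)=\ln\frac M{1+|k-l|}+O_\delta(1).
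\]
The last logarithm equals $\ln M$ for $l=k$, and its average over $l\in\mathcal I$ is bounded. Hence $z_k(y_k)\ge K$ for all $k\in\mathcal I$, where $K=\pi^{-1}\ln M-O_\delta(1)$ is positive for large $M$. Averaging (\ref{key}) over the points $y_k$ gives $tK\le M/|\mathcal I|$. Thus $\limsup\rho_2\ln N\le\pi/(1-2\delta)$, and we let $\delta\to0$.

\emph{Lower bound.} Fix $0<\varepsilon\le1/8$ and use the notation of the proof of Theorem \ref{t2}. By (\ref{f1}) and Lemmas \ref{l2} and \ref{l3}, the gains of $f_1$, of $\max|w_\beta|$ and of the output of the linear factor are $O_\varepsilon(1)$. So (\ref{split}) gives
\[
\Gamma_2(f)\le(1-4\varepsilon)^{-1/2}\,\Gamma_2(\max|w_\gamma|)+O_\varepsilon(1).
\]
Group the numbers $\gamma$ according to the value of $\lfloor2\ln\gamma\rfloor$. They lie in at most $2N$ octaves, so there are $r\le6N$ groups. Let $\gamma_1<\dots<\gamma_r$ be the least elements of the groups, and let $w(x)\in\R^r$ be the vector of their outputs. The first inequality of Lemma \ref{l3}, with block width $1/2$, gives
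\[
\Gamma_2(\max|w_\gamma|)\le\Gamma_2(\max_k|w_k|)+3 .
\]

We use the known square-root factorization of the triangular matrix of ones (see \cite{FHU}). Let $\Theta$ be the lower triangular $r\times r$ Toeplitz matrix formed from the Taylor coefficients of $(1-\zeta)^{-1/2}$. Then $\Theta^2$ is the lower triangular matrix of ones. The operator norm of $\Theta^{-1}$ is at most $2$, the sum of the moduli of the coefficients of $(1-\zeta)^{1/2}$. Every row and column of $\Theta$ has squared length at most
\[
\kappa=\sum_{j=0}^{r-1}16^{-j}\binom{2j}j^2=\frac{\ln r}\pi+O(1).
\]
In particular $\max_k|w_k|\le\sqrt\kappa\,|\Theta^{-1}w|$.

The transfer vector of $w$ at $\ii\omega$ has the entries
\[
\frac{\gamma_k^2}{\gamma_k^2+\omega^2}-\ii\,\frac{\gamma_k\omega}{\gamma_k^2+\omega^2}.
\]
The real parts are nondecreasing in $k$ and lie in $[0,1]$. So they form a convex combination of $0$ and the columns of $\Theta^2$, and $\Theta^{-1}$ maps this to a vector of length at most $\sqrt\kappa$. The imaginary parts vanish for $\omega=0$, and otherwise have modulus at most $\min\{\gamma_k/|\omega|,|\omega|/\gamma_k\}$. Since the integers $\lfloor2\ln\gamma_k\rfloor$ are distinct, they form a vector of length $O(1)$. The bounded real lemma now gives $\Gamma_2(|\Theta^{-1}w|)\le\sqrt{\kappa+O(1)}$. Therefore
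\[
\Gamma_2(f)\le\frac{\ln N}{\pi\sqrt{1-4\varepsilon}}+O_\varepsilon(1).
\]
By Lemma \ref{l2}, $\liminf\rho_2\ln N\ge\pi\sqrt{1-4\varepsilon}$, and we let $\varepsilon\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABPST} B. Acciaio, M. Beiglb\"ock, F. Penkner, W. Schachermayer, J. Temme, A trajectorial interpretation of Doob's martingale inequalities, Ann. Appl. Probab. 23 (2013); arXiv:1202.0447.

\bibitem{AJ} A. A. Ahmadi, R. M. Jungers, Lower bounds on complexity of Lyapunov functions for switched linear systems, arXiv:1504.03761.

\bibitem{DM} W. P. Dayawansa, C. F. Martin, A converse Lyapunov theorem for a class of dynamical systems which undergo switching, IEEE Trans. Automat. Control 44 (1999).

\bibitem{DEB} V. Dzhafarov, \"O. Esen, T. B\"uy\"ukk\"oro\u{g}lu, Pyramidal polytopes in the stability region, arXiv:1810.09839.

\bibitem{DEB2} V. Dzhafarov, \"O. Esen, T. B\"uy\"ukk\"oro\u{g}lu, Infinite polytopes in Hurwitz stability region, Automatica 106 (2019).

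\bibitem{FHU} H. Fichtenberger, M. Henzinger, J. Upadhyay, Constant matters: fine-grained error bound on differentially private continual observation, Proc. ICML (2023).

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, G. P\'olya, Inequalities, 2nd ed., Cambridge University Press, 1952.

\bibitem{MBC} P. Mason, U. Boscain, Y. Chitour, Common polynomial Lyapunov functions for linear switched systems, SIAM J. Control Optim. 45 (2006); arXiv:math/0403209.

\bibitem{MCS} P. Mason, Y. Chitour, M. Sigalotti, On universal classes of Lyapunov functions for linear switched systems, arXiv:2208.09179.

\bibitem{M} R. Mathias, The Hadamard operator norm of a circulant and applications, SIAM J. Matrix Anal. Appl. 14 (1993).

\bibitem{MP} A. P. Molchanov, Ye. S. Pyatnitskiy, Criteria of asymptotic stability of differential and difference inclusions encountered in control theory, Systems Control Lett. 13 (1989).

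\bibitem{NBA} \"U. Nurges, J. Belikov, I. Artemchuk, On stable cones of polynomials via reduced Routh parameters, Kybernetika 52 (2016), 461--477.

\bibitem{PJ} P. A. Parrilo, A. Jadbabaie, Approximation of the joint spectral radius using sum of squares, Linear Algebra Appl. 428 (2008).

\bibitem{R} A. Rantzer, On the Kalman--Yakubovich--Popov lemma, Systems Control Lett. 28 (1996).

\bibitem{W} J. C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal. 45 (1972).

\bibitem{Z} A. Zygmund, Trigonometric Series, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
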